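# Sharp Limits of Robust Variable Selection for Linear Regression Models with Bounded Leverage and Polynomial Error Tails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen *et al.* (2014) proposed a variable selection method intended to work for all error distributions and left open the case of a growing number $p$ of predictors. We determine how far any method can go when the design is fixed, its leverages are at most $\ell$, and the errors are independent and identically distributed with $\Pr(|\epsilon|>t)\le t^{-\alpha}$. Put $k=\lceil 1/(2\ell)\rceil$. Suppose the errors are symmetric and every non-zero coefficient is at least $\lambda\ge1$ nominal standard errors from zero, with no bound on the number of such coefficients. Then the minimax probability of selecting a wrong model, at the worst design, has exact order $\min(1,p\lambda^{-\alpha k})$. Without symmetry, the minimax squared prediction error at the worst design has order $p$, $p\log p$ or $p^{2/(\alpha k)}$ in probability, according as $\alpha k>2$, $\alpha k=2$ or $\alpha k<2$. The bounds hold in finite samples, and the lower bounds persist for one known smooth error density.

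*Key words:* barrier method, heavy tails, Huber estimator, leverage, minimax lower bound, robustness, variable selection

## 1. Introduction

Selection by least squares is unreliable when regression errors have heavy tails. Wang *et al.* (2007) therefore penalized absolute deviations, and Zou & Yuan (2008) penalized a composite quantile loss. Chen *et al.* (2014) used an entropy inequality to construct a penalized profile likelihood. In their simulations it found the exact model at least 99% of the time under every error law tried, including the Cauchy. Their theory keeps the number $p$ of predictors fixed. For growing $p$ they anticipated conditions somewhat stronger than those of Fan & Peng (2004), whose oracle property assumes $p^5/n\to0$. We ask how far robust selection can be extended in this direction by any method.

Following Huber (1973), we measure a design by its largest leverage. Yohai & Maronna (1979) obtained squared prediction error of order $p$ for M-estimators when $p$ times this leverage tends to zero. Portnoy (1984) allowed $p\log p/n\to0$ under further design conditions. For $p$ proportional to $n$, Lei *et al.* (2018) treated fixed designs with light-tailed errors, and Adomaityte *et al.* (2023) treated heavy tails with random designs. Tajdini *et al.* (2026) found minimax rates for random designs and infinite-variance errors that may depend on the predictors.

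Two lines of work are closest to ours. First, d'Orsi *et al.* (2021) proved the order $p$ for Huber's estimator under symmetric errors without any moment condition. They require that no vector in the column space be concentrated on $O(p)$ observations, and Chen & d'Orsi (2022) showed that estimation can be impossible without such a property. The requirement excludes designs as simple as a one-way layout with many small groups. Second, He *et al.* (1990) related the tail exponent of a regression estimator to its breakdown point. Their design stays fixed while the deviation tends to infinity, so the dependence on $p$ is not determined.

We assume only that the leverages are at most $\ell$ and that the error tails are bounded by $t^{-\alpha}$. The answers depend on $\alpha k$, where $k=\lceil1/(2\ell)\rceil$. For symmetric errors and the worst design, exact selection needs signals of order $p^{1/(\alpha k)}$ standard errors, and this order suffices. For general errors, squared prediction error of order $p$ is attainable for all these designs if and only if $\alpha k>2$, and we find the exact rate in the remaining cases. The main difficulty lies in the upper bounds: a union bound over sets of $k$ outliers produces a factor $n^k$ where the correct factor is $p$.

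Section 2 gives the model and two procedures. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Lemmas and proofs are in the Appendix.

## 2. The model and two robust procedures

We observe

$$y=\mu\mathbf 1+X\beta+\epsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $(\mathbf 1,X)$ has rank $d=p+1$. The intercept $\mu$ is a nuisance parameter. Let $V$ be the column space of $(\mathbf 1,X)$ and $H$ the orthogonal projection onto $V$. For $0<\ell\le1$, let $\mathcal D(p,\ell)$ contain all such designs, with any number of rows, that satisfy $\max_iH_{ii}\le\ell$. When the leverages are equal, they are all $d/n$.

The errors are independent with a common law $F$ in

$$\mathcal F_\alpha=\{F:\ \Pr(|\epsilon_1|>t)\le t^{-\alpha}\text{ for all }t>0\},\qquad \alpha>0.$$

Let $X_c$ be $X$ with centred columns. The nominal standard error of the $j$th coefficient is $\sigma_j=[(X_c'X_c)^{-1}]_{jj}^{1/2}$. Write $\mathcal A=\{j:\beta_j\ne0\}$ and

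$$\mathcal B(\lambda)=\{\beta:\ |\beta_j|\ge\lambda\sigma_j\text{ for all }j\in\mathcal A\},\qquad L(\hat\beta)=\|X_c(\hat\beta-\beta)\|^2 .$$

We use the following constants throughout:

$$k=\Big\lceil\frac1{2\ell}\Big\rceil,\qquad \gamma=\frac{1/2-(k-1)\ell}{10}\in\Big(0,\frac1{20}\Big],\qquad b=\frac12-5\gamma=(k-1)\ell+5\gamma .$$

### 2.1. The thresholded Huber rule for symmetric errors

For $\tau>0$, let $\psi$ be the odd function whose derivative equals 1 on $[0,\tau]$, falls linearly to 0 on $[\tau,(1+2\gamma)\tau]$ and vanishes afterwards. Then $|\psi|\le(1+\gamma)\tau$. With $\Psi(x)=\int_0^x\psi$, the smoothed Huber estimator is

$$(\hat\mu^{\rm H},\hat\beta^{\rm H})=\arg\min_{\mu,\beta}\sum_{i=1}^n\Psi\{y_i-\mu-(X\beta)_i\}. \tag{2}$$

Given $\lambda$, we take $\tau=\lambda/(6k)$ and select

$$\hat{\mathcal A}=\{j:\ |\hat\beta_j^{\rm H}|>\lambda\sigma_j/2\}. \tag{3}$$

### 2.2. The leverage-trimmed estimator for general errors

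Call $T\subset\{1,\dots,n\}$ *admissible* if $\|v_T\|^2\le b\|v\|^2$ for every $v\in V$, where $v_T$ is the restriction of $v$ to $T$. Subsets of admissible sets are admissible, and so is every set of at most $k-1$ observations.

Put $w(x)=x-\psi(x)$, and apply $\psi$ and $w$ to vectors coordinatewise. For $v\in V$, define

$$Q(v)=\|H\psi(y-v)\|+\min_{T\text{ admissible}}\|w(y-v)_{T^c}\|. \tag{4}$$

The leverage-trimmed estimator $\hat\beta^{\rm LT}$ is the slope vector of a minimizer of $Q$. It resembles least trimmed squares (Rousseeuw & Leroy, 1987), but it limits the joint leverage of the discarded observations instead of their number.

### 2.3. Computations and tuning

Rule (3) requires one convex minimization. It uses $\ell$ and $\lambda$, but neither $\alpha$ nor $F$. In (4), $\tau$ will be a constant depending on $\alpha$ and $\ell$. That criterion is combinatorial, and we use it only to establish the attainable rate. Minimizers are always chosen measurably.

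## 3. Finite-sample properties and lower bounds

Both lower bounds use the same example. Let $X^\circ$ be the one-way layout with groups $0,1,\dots,p$ of $2k$ observations each, where column $j$ indicates group $j$. Its leverages equal $1/(2k)\le\ell$, and $\sigma_j^2=1/k$.

Let $F^\circ$ be the law of $\xi+\sigma Z$, where $Z$ is standard normal and independent of $\xi$, and

$$\Pr(\xi=t)=\Pr(\xi=-t)=c_0t^{-\alpha},\qquad t=1,2,4,8,\dots \tag{5}$$

The remaining mass of $\xi$ is at 0. We choose $c_0,\sigma>0$, depending only on $\alpha$, so small that $\Pr(\xi=0)\ge1/2$ and that both $\Pr(|\xi|>t/2)$ and $\Pr(\sigma|Z|>t/2)$ are at most $t^{-\alpha}/2$ for all $t>0$. Then $F^\circ\in\mathcal F_\alpha$. Its density is symmetric, positive and smooth, with Fisher information at most $\sigma^{-2}$.

Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\ell$ and may change from line to line.

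### 3.1. Exact selection

**Theorem 1.** *Let $\alpha>0$, $0<\ell\le1$, $p\ge1$ and $\lambda\ge1$.*

(a) *For every $X\in\mathcal D(p,\ell)$, every symmetric $F\in\mathcal F_\alpha$, every $\mu$ and every $\beta\in\mathcal B(\lambda)$, rule (3) satisfies*

$$\Pr(\hat{\mathcal A}\neq\mathcal A)\le Cp\lambda^{-\alpha k}.$$

(b) *Let $X=X^\circ$, $F=F^\circ$ and $\mu=0$ be known. Every selection rule $\tilde{\mathcal A}$ satisfies*

$$\inf_{\beta\in\mathcal B(\lambda)}\Pr(\tilde{\mathcal A}=\mathcal A)\le\exp(-cp\lambda^{-\alpha k}).$$

For symmetric errors, the minimax probability of a wrong model at the worst design thus has order $\min(1,p\lambda^{-\alpha k})$. It tends to 0 if $\lambda/p^{1/(\alpha k)}\to\infty$ and to 1 if $\lambda/p^{1/(\alpha k)}\to0$.

Theorem 3(a) of Chen *et al.* (2014) concerns coefficients of fixed size. The next result gives the limit of that kind of consistency when $p$ may grow.

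**Corollary 1.** *Fix $\alpha>0$, $0<\ell\le1$ and $\nu\ge2$. At sample size $n$, consider all $p$ and all $X\in\mathcal D(p,\ell)$ whose centred columns have squared norm $n$ and whose variance inflation factors $n\sigma_j^2$ are at most $\nu$. Let $F$ range over the symmetric laws in $\mathcal F_\alpha$, and let $|\beta_j|\ge1$ for $j\in\mathcal A$. Uniformly consistent selection as $n\to\infty$ is possible if and only if $\alpha k>2$. For $\alpha\le2$, this condition is*

$$\ell<\frac1{2\lfloor2/\alpha\rfloor}.$$

*Remark 1.* Corollary 1 permits $p$ to be proportional to $n$. When $\alpha k>2$, any estimator refitted on the selected variables equals its oracle version with probability tending to one.

### 3.2. Estimation

For $p\ge2$, define

$$r(p)=\begin{cases}p,&\alpha k>2,\\ p\log p,&\alpha k=2,\\ p^{2/(\alpha k)},&\alpha k<2.\end{cases}$$

**Theorem 2.** *Let $\alpha>0$, $0<\ell\le1$ and $p\ge2$.*

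(a) *There is a $\tau$, depending only on $\alpha$ and $\ell$, such that for every $X\in\mathcal D(p,\ell)$, every $F\in\mathcal F_\alpha$, all $\mu,\beta$ and all $x\ge1$,*

$$\Pr\{L(\hat\beta^{\rm LT})>x^2\}\le\frac{Cp}{x^2}\Big(1+\int_1^xs^{1-\alpha k}\,\mathrm ds\Big). \tag{6}$$

*Hence $\Pr\{L(\hat\beta^{\rm LT})>Kr(p)\}\to0$ as $K\to\infty$, uniformly in $p,X,F,\mu$ and $\beta$. If $\alpha k>2$, then also $EL(\hat\beta^{\rm LT})\le Cp$.*

(b) *Let $X=X^\circ$, $F=F^\circ$ and $\mu=0$ be known. Every estimator $\tilde\beta$ satisfies*

$$\sup_\beta\Pr\{L(\tilde\beta)\ge c\,r(p)\}\ge c .$$

*Remark 2.* By the Cauchy–Schwarz inequality, $|\hat\beta_j-\beta_j|\le\sigma_jL(\hat\beta)^{1/2}$. When $\alpha k<2$, inequality (6) therefore shows that thresholding $\hat\beta^{\rm LT}$ attains the bound of Theorem 1(a) without symmetry.

*Remark 3.* The lower bounds apply to the penalized profile likelihood, and also to the penalized likelihood with known density that serves as its benchmark. The upper bounds apply conditionally to a random design independent of the errors, on the event that it belongs to $\mathcal D(p,\ell)$.

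### 3.3. Some error distributions

*Normal distribution.* For standard normal errors, thresholded least squares succeeds with signals of order $(\log p)^{1/2}$. By Theorem 1(b), no fixed leverage bound preserves this order over any class $\mathcal F_\alpha$.

*T-distribution.* After rescaling, the law with three degrees of freedom belongs to $\mathcal F_3$. Signals of order $p^{1/(3k)}$ suffice for selection, and loss of order $p$ is attainable for every $\ell$.

*Standard Cauchy distribution.* This law belongs to $\mathcal F_1$. Table 1 gives the first three regimes for that class.

Table 1. *Worst-case orders for $\mathcal F_1$ (symmetric errors for selection)*

| Leverage bound | $k$ | Signal for exact selection | Loss $L$ |
|---|---|---|---|
| $1/2\le\ell\le1$ | 1 | $p$ | $p^2$ |
| $1/4\le\ell<1/2$ | 2 | $p^{1/2}$ | $p\log p$ |
| $1/6\le\ell<1/4$ | 3 | $p^{1/3}$ | $p$ |

## 4. Concluding remarks

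Under a leverage bound and a polynomial tail bound, robust estimation at the normal-theory rate extends to $p$ proportional to $n$ exactly when $\alpha k>2$. For symmetric errors, the same condition governs the selection of coefficients of fixed size in the setting of Corollary 1. Knowing the error density does not improve these worst-case orders.

Three questions are not settled here. We have not determined the selection threshold for asymmetric errors when $\alpha k\ge2$. The proof of Theorem 1(b) uses about $p/2$ non-zero coefficients, so a known sparsity bound may lower the threshold. Finally, the large values of $F^\circ$ cluster near powers of two. For a law with regularly decaying density, such as the Cauchy itself, our upper bounds need not be sharp, and methods that estimate the density may have a further advantage.

## Appendix

Throughout, $X\in\mathcal D(p,\ell)$, and $\|\cdot\|$ is the Euclidean or operator norm. In the three lemmas, constants depend only on $\ell$. We use the following standard inequalities (Boucheron *et al.*, 2013, Chapters 2 and 5).

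(I) A sum of independent $[0,1]$-valued variables with total mean at most $v$ is at least $x$ with probability at most $(ev/x)^x$.

(II) A sum of independent centred $[-1,1]$-valued variables with total variance at most $v$ has absolute value at least $x$ with probability at most $2(ev/x)^x$.

(III) Suppose $f:\{-1,1\}^n\to\mathbb R$ satisfies $\sum_i\{f(s)-f(s^{(i)})\}^2\le v$ for every $s$, where $s^{(i)}$ is $s$ with its $i$th sign reversed. Under uniform signs, $\Pr(|f-Ef|>x)\le2e^{-x^2/v}$.

The first lemma finds one admissible set that contains nearly all outliers at every scale. Its proof builds on the moving barrier of Batson *et al.* (2012), which Srivastava & Vershynin (2013) applied to random vectors. We add a chain of $k$ truncated potentials, each controlling the growth of the next, to obtain the exponent $k$.

**Lemma 1.** *There are constants $q_0\in(0,1/10]$ and $C$ such that, for any independent and identically distributed errors, some random admissible set $T$ satisfies*

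$$E\,\#\{i\notin T:\ |\epsilon_i|>s\}\le Cd\,q^k$$

*for every $s$ with $q:=\Pr(|\epsilon_1|>s)\le q_0$.*

*Proof.* Let $z_1,\dots,z_n\in\mathbb R^d$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Then $\sum_iz_iz_i'=I$ and $\|z_i\|^2\le\ell$. A set $T$ is admissible exactly when $\sum_{i\in T}z_iz_i'\preceq bI$.

*Step 1: the potentials.* Put

$$\omega=\gamma/k,\qquad a_j=\gamma+(j-1)(\ell+2\omega)\quad(0\le j\le k),\qquad B=a_k .$$

Then $\gamma\le B\le b-2\gamma$. For $0\le j<k$ and $x<B$, let

$$\varphi_j(x)=\Big(\frac1{B-x}-\frac1{B-a_j}\Big)_+ .$$

This function is convex and non-decreasing, with left derivative $\dot\varphi_j(x)=(B-x)^{-2}1\{x>a_j\}$. Functions of symmetric matrices are defined spectrally.

Let $G\prec BI$ be symmetric and $R=(BI-G)^{-1}$. Call $z_i$ *acceptable at $G$* if

$$z_i'Rz_i\le\vartheta:=\frac{\ell+\omega}{\ell+2\omega}<1 .$$

In that case $G+z_iz_i'\prec BI$. Since $R\preceq(\ell+2\omega)^{-1}I+\varphi_{k-1}(G)$, an unacceptable vector has $z_i'\varphi_{k-1}(G)z_i>\omega/(\ell+2\omega)$. Summing over $i$ gives

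$$\#\{i:\ z_i\text{ is unacceptable at }G\}\le C\operatorname{tr}\varphi_{k-1}(G). \tag{7}$$

*Step 2: one update.* Let $P_j=1\{G>a_j-\ell-\omega\}$. We claim that there is a constant $C_1$ such that, for acceptable $z$ and $0\le j<k$,

$$\operatorname{tr}\varphi_j(G+zz')-\operatorname{tr}\varphi_j(G)\le C_1z'\{\dot\varphi_j(G)+P_j\}z . \tag{8}$$

Write $G^+=G+zz'$, $\Pi=1\{G^+>a_j\}$, $P=P_j$ and $P^\perp=I-P$. By convexity of the trace function and the Sherman–Morrison formula, the left side of (8) is at most

$$z'\dot\varphi_j(G^+)z=\|\Pi(BI-G^+)^{-1}z\|^2\le(1-\vartheta)^{-2}\|\Pi Rz\|^2 .$$

Because $B-a_j\ge\ell$ and $\|z\|\le1$,

$$\|\Pi Rz\|\le\|PRz\|+\ell^{-1}\|\Pi P^\perp\|,\qquad \|PRz\|^2\le z'\dot\varphi_j(G)z+\ell^{-2}z'Pz .$$

We bound $Y=\Pi P^\perp$ by the argument of Davis & Kahan (1970). Choose $m_*$ so large that $\tilde G=G^++m_*I$ is positive semidefinite and $a_j-\omega+m_*>0$. Since $P$ commutes with $G$ and $\Pi$ commutes with $\tilde G$,

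$$\tilde GY=Y(P^\perp\tilde GP^\perp)+\Pi Pzz'P^\perp .$$

The left side has norm at least $(a_j+m_*)\|Y\|$, while $\|P^\perp\tilde GP^\perp\|\le a_j-\omega+m_*$. Hence $\omega\|Y\|\le\|Pz\|$, which proves (8).

*Step 3: construction of $T$.* Order the observations by decreasing $|\epsilon_i|$, breaking ties at random. The resulting permutation $\pi$ is uniform and independent of the ordered magnitudes. Put

$$\eta_0=\min(1/2,\gamma/C_1),\qquad m_0=\max(\lfloor\eta_0n\rfloor,k-1).$$

If $\lfloor\eta_0n\rfloor<k-1$, let $T$ consist of the first $k-1$ observations. This set is admissible, and none of the first $m_0$ observations is rejected.

Otherwise, start from $A_0=0$. For $m=1,\dots,m_0$, set $G_m=A_{m-1}-(2C_1/n)I$. If $z_{\pi(m)}$ is acceptable at $G_m$, place $\pi(m)$ in $T$ and set $A_m=G_m+z_{\pi(m)}z_{\pi(m)}'$. If not, reject it and set $A_m=G_m$. The set $T$ is admissible because

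$$\sum_{i\in T}z_iz_i'=A_{m_0}+\frac{2C_1m_0}nI\preceq(B+2\gamma)I\preceq bI .$$

Given the earlier steps, $\pi(m)$ is uniform on at least $n/2$ indices. By (8) and then convexity,

$$\begin{aligned}E\{\operatorname{tr}\varphi_j(A_m)\mid\text{past}\}&\le\operatorname{tr}\varphi_j(G_m)+\frac{2C_1}n\operatorname{tr}\{\dot\varphi_j(G_m)+P_j\}\\&\le\operatorname{tr}\varphi_j(A_{m-1})+\frac{2C_1}n\operatorname{tr}P_j ,\end{aligned}$$

where $P_j$ is evaluated at $G_m$. We have $\operatorname{tr}P_0\le d$. For $j\ge1$, the identity $a_j-\ell-\omega=a_{j-1}+\omega$ gives $\operatorname{tr}P_j\le C\operatorname{tr}\varphi_{j-1}(A_{m-1})$.

Let $f_j(m)=E\operatorname{tr}\varphi_j(A_m)$. Since $f_0(0)\le d/\gamma$, we obtain $f_0(m)\le Cd$. For $j\ge1$,

$$f_j(0)=0,\qquad f_j(m)\le f_j(m-1)+\frac Cnf_{j-1}(m-1).$$

Induction on $j$ yields $f_j(m)\le Cdn^{-j}\binom mj$. By (7), step $m$ is a rejection with probability at most $Cdn^{-k}\binom{m-1}{k-1}$.

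*Step 4: counting.* The number $N$ of errors with $|\epsilon_i|>s$ is binomial $(n,q)$ and independent of $\pi$. The expected number of rejections among the first $\min(N,m_0)$ observations is therefore at most

$$Cdn^{-k}E\sum_{m\le N}\binom{m-1}{k-1}=Cdn^{-k}E\binom Nk\le Cdq^k .$$

Take $q_0=\min(1/10,\eta_0/e)$. Since $m_0+1\ge\max(\eta_0n,k)$, the observations after step $m_0$ contribute

$$E(N-m_0)_+\le E\binom N{m_0+1}\le(eq/\eta_0)^{m_0+1}\le(eq/\eta_0)^k .$$

Adding the two bounds completes the proof. □

The next lemma compares two supports, as is customary in sparse error correction (Candès & Tao, 2005).

**Lemma 2.** *For all $y\in\mathbb R^n$ and $v_1,v_2\in V$,*

$$5\gamma\|v_1-v_2\|\le Q(v_1)+Q(v_2).$$

*In particular, the continuous function $Q$ attains its minimum on $V$.*

*Proof.* Put $e_1=y-v_1$, $e_2=y-v_2$ and $u=e_1-e_2\in V$. Let $U$ be the union of the two minimizing sets in (4). Then

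$$u=H\psi(e_1)-H\psi(e_2)+H\{w(e_1)-w(e_2)\}.$$

As $w$ is 1-Lipschitz, the restriction of $w(e_1)-w(e_2)$ to $U$ has norm at most $\|u_U\|\le(2b)^{1/2}\|u\|\le(1-5\gamma)\|u\|$. The norms of the remaining terms add up to at most $Q(v_1)+Q(v_2)$. □

To treat individual coefficients, we study a version of the Huber equation in which the outlier set is prescribed. Fix an admissible set $S$. For $e,u\in\mathbb R^n$, define

$$\Phi_j(e,u)=\begin{cases}\psi(e_j),&j\notin S,\\ \psi(e_j-u_j)+u_j,&j\in S.\end{cases}$$

Admissibility gives $\|Hx\|\le\rho\|x\|$ for vectors $x$ supported on $S$, where $\rho=b^{1/2}<1$. Hence $u\mapsto H\Phi(e,u)$ is a contraction. Denote its fixed point by $u(e)$, and put $\Gamma(e)=\Phi\{e,u(e)\}$. Thus $u(e)=H\Gamma(e)$.

**Lemma 3.** *Let $S$ be admissible, and let the coordinates of $e$ have fixed magnitudes and independent uniform signs. For every non-zero $a\in\mathbb R^n$ and $x>0$,*

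$$\Pr\{|a'\Gamma(e)|>x\tau\}\le2\exp(-cx^2/\|a\|^2).$$

*Proof.* By scaling, assume $\tau=1$. Uniqueness of the fixed point shows that $\Gamma$ is odd, so $E\Gamma(e)=0$. Fix $e$, and let $e^{(i)}$ be $e$ with its $i$th sign reversed. By (III), it suffices to bound by a constant the operator norm of the matrix with columns $\Gamma(e^{(i)})-\Gamma(e)$.

Let $M$ have columns $u(e^{(i)})-u(e)$. Define $J(x)=\Phi\{e,u(e)+x\}-\Phi\{e,u(e)\}$, and apply $J$ to matrices column by column. The matrix to be bounded is $D+J(M)$, where $D$ is diagonal and $|D_{ii}|\le2\sup|\psi|\le3$. Moreover,

$$M=H\{D+J(M)\}. \tag{9}$$

The coordinate $J_j(x)$ vanishes for $j\notin S$ and is a 1-Lipschitz function of $x_j$ alone. It satisfies $|J_j(x)-\theta_jx_j|\le\kappa x_j^2$ for some $\theta_j\in[0,1]$, where $\kappa=1/(4\gamma)$.

For a matrix $W$, let $|W|$ be its largest Euclidean column norm and $W\circ W$ its entrywise square. Then

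$$\|J(W)\|\le\|W\|+\kappa\|W\circ W\|,\qquad\|W\circ W\|\le|W|\,\|W\| . \tag{10}$$

The second inequality holds because the column sums of $W\circ W$ are at most $|W|^2$ and its row sums are at most $\|W\|^2$.

Define $M_0=0$ and $M_{m+1}=H\{D+J(M_m)\}$, and put $B_0=3/(1-\rho)$. Contraction in each column gives

$$|M|\le B_0,\qquad|M_m|\le B_0,\qquad|M-M_m|\le B_0\rho^m .$$

By (10), $\|M_{m+1}\|\le3+(1+\kappa B_0)\|M_m\|$. Hence $\|M_m\|\le K_m$, where $K_m$ depends only on $m$ and $\ell$. Entrywise,

$$M\circ M\le2M_m\circ M_m+2(M-M_m)\circ(M-M_m).$$

Combining this with (9) and (10) gives

$$\|M\|\le3+\rho\|M\|+2\kappa B_0K_m+2\kappa B_0\rho^m(\|M\|+K_m).$$

Choose $m$, depending only on $\ell$, such that $2\kappa B_0\rho^m\le(1-\rho)/2$. Then $\|M\|\le C$, and (10) gives $\|D+J(M)\|\le C$. □

**Proof of Theorem 1(a).** Put

$$\alpha_1=\min(\alpha,1),\qquad\Lambda=\max(6,\alpha k/\alpha_1),\qquad t=\gamma\tau/\Lambda,\qquad\eta=t^{-\alpha},\qquad\delta^2=\eta^{1/(k+1)} .$$

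Since $\eta^k$ is a constant multiple of $\lambda^{-\alpha k}$, it suffices to bound the error probability by $Cp\eta^k$. We may assume $\eta\le q_0$, as the bound is otherwise trivial.

Let $S=\{j:|\epsilon_j|>t\}$. By Lemma 1, $S$ is admissible except with probability $Cd\eta^k$. When it is admissible, define $u=u(\epsilon)$ and $\Gamma=\Gamma(\epsilon)$ using this $S$. Note that $\Gamma_j=\epsilon_j$ for $j\notin S$.

*Step 1: one linear form.* Fix $a$ with $\|a\|\le1$, and let $\bar a_j=a_j1\{j\in S,\ |a_j|\le\delta\}$. For each statement below, the probability that $S$ is admissible and the statement fails is at most $C\|a\|^2\eta^k$.

(i) $|\sum_{j\notin S}a_j\epsilon_j|\le\gamma\tau$.

(ii) At most $k$ indices $j\in S$ have $|a_j|>\delta$.

(iii) At most $k-1$ indices $j\in S$ have $|a_j|>\gamma/k$.

(iv) $|\bar a'\Gamma|\le\gamma\tau$.

For (i), the variables $a_j\epsilon_j1\{|\epsilon_j|\le t\}/t$ are centred by symmetry and bounded by 1. Their total variance is at most

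$$\|a\|^2t^{-2}\int_0^t2s^{1-\alpha_1}\,\mathrm ds\le2\|a\|^2t^{-\alpha_1}.$$

Inequality (II) with $x=\Lambda$ bounds the failure probability by $2(\|a\|^2t^{-\alpha_1})^\Lambda\le2\|a\|^2\eta^k$.

At most $\|a\|^2/s^2$ entries of $a$ exceed $s$ in absolute value. By a union bound, (ii) fails with probability at most $(\|a\|^2\eta/\delta^2)^{k+1}\le\|a\|^2\eta^k$. Likewise, (iii) fails with probability at most $(\|a\|^2\eta k^2/\gamma^2)^k$.

For (iv), apply (I) to $\|\bar a\|^2/\delta^2$, whose mean is at most $\|a\|^2\eta/\delta^2$. This gives $\|\bar a\|^2\le(k+1)\delta^2$ except with probability $C\|a\|^2\eta^k$. Now condition on $|\epsilon_1|,\dots,|\epsilon_n|$, which determine $S$ and $\bar a$. If $\bar a=0$, there is nothing to prove. Otherwise, on the event just described, Lemma 3 bounds the conditional failure probability by

$$2\exp(-c/\|\bar a\|^2)\le C\|\bar a\|^{2+2k(k+1)}\le C\|a\|^2\delta^{2k(k+1)}=C\|a\|^2\eta^k .$$

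*Step 2: all rows and coefficients.* For each $j\le p$ there is a unit vector $a^{(j)}\in V$ such that the $j$th slope of any $v\in V$ equals $\sigma_ja^{(j)\prime}v$. Apply Step 1 to these $p$ vectors and to the $n$ rows of $H$. Their squared norms sum to $p+d$. Except with probability $Cp\eta^k$, therefore, $S$ is admissible and (i)–(iv) hold for all of them. We work on this event.

Since $|H_{ij}|\le\ell$, statements (ii) and (iii) give, for each $i$,

$$\sum_{j\in S,\ |H_{ij}|>\delta}|H_{ij}|\le(k-1)\ell+\gamma\le b .$$

Also $|\Gamma_j|\le(1+\gamma)\tau+\|u\|_\infty$. From $u=H\Gamma$, together with (i) and (iv),

$$\|u\|_\infty\le2\gamma\tau+b\{(1+\gamma)\tau+\|u\|_\infty\}.$$

As $b=1/2-5\gamma$, it follows that $\|u\|_\infty\le(1-5\gamma)\tau$ and $\|\Gamma\|_\infty\le2\tau$.

*Step 3: identification of the estimator.* For $j\notin S$ we now have $|\epsilon_j-u_j|<\tau$. Hence $\psi(\epsilon-u)=\Gamma-u$ in every coordinate, and $H\psi(\epsilon-u)=0$. Thus $\mu\mathbf 1+X\beta+u$ minimizes the convex criterion (2) over $V$. The minimizer is unique, because the second derivative there in a direction $v\in V$ is at least $\|v_{S^c}\|^2\ge(1-b)\|v\|^2$.

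Finally, (i), (ii) and (iv) give, for all $j\le p$,

$$|\hat\beta^{\rm H}_j-\beta_j|/\sigma_j=|a^{(j)\prime}\Gamma|\le2\gamma\tau+2k\tau<3k\tau=\lambda/2 .$$

For $\beta\in\mathcal B(\lambda)$, this implies $\hat{\mathcal A}=\mathcal A$. □

The lower bounds apply, independently in many groups, the classical breakdown argument in which half of a sample is shifted (Rousseeuw & Leroy, 1987). Write $(x^{[k]},\tilde x^{[k]})$ for $k$ copies of $x$ followed by $k$ copies of $\tilde x$. By (5), for $t\in\{1,2,4,\dots\}$, the $\xi$-values of a group equal each of $(0^{[k]},t^{[k]})$ and $((-t)^{[k]},0^{[k]})$ with the same probability

$$\zeta_t\ge(c_0/2)^kt^{-\alpha k}.$$

**Proof of Theorem 1(b).** Choose a power of two $t\in[\lambda,2\lambda)$. Draw $\beta_1,\dots,\beta_p$ independently and uniformly from $\{0,t\}$. Since $\sigma_j\le1$, we have $\beta\in\mathcal B(\lambda)$.

Call group $j\ge1$ *ambiguous* if $\beta_j=0$ and its $\xi$-values are $(0^{[k]},t^{[k]})$, or if $\beta_j=t$ and its $\xi$-values are $((-t)^{[k]},0^{[k]})$. Groups are ambiguous independently, each with probability $\zeta_t$. The two cases are equally likely and give the same values of $y-\sigma Z$.

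Condition on $y$, on all the normal components and on the set of ambiguous groups. The coefficients of those groups are then independent and uniform on $\{0,t\}$. If there are $N$ of them, any rule is correct with conditional probability at most $2^{-N}$. Its average probability of success is at most

$$E2^{-N}=(1-\zeta_t/2)^p\le\exp(-cp\lambda^{-\alpha k}).\qquad\square$$

**Proof of Corollary 1.** Suppose $\alpha k>2$. Apply Theorem 1(a) with $\lambda=(n/\nu)^{1/2}$. Since $p<n$, the error probability is $O(n^{1-\alpha k/2})$ uniformly.

Suppose $\alpha k\le2$. Rescale the columns of $X^\circ$ to have centred squared norm $n=2k(p+1)$, and rescale the coefficients inversely. This leaves the ratios $\beta_j/\sigma_j$ unchanged and gives $n\sigma_j^2=2p/(p+1)\in[1,2]$. All non-zero coefficients of vectors in $\mathcal B(n^{1/2})$ are then at least 1 in absolute value. Since $pn^{-\alpha k/2}\ge c$, Theorem 1(b) rules out uniform consistency.

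For $\alpha\le2$, the inequality $\alpha k>2$ is equivalent to $k>\lfloor2/\alpha\rfloor$, and hence to $1/(2\ell)>\lfloor2/\alpha\rfloor$. □

**Proof of Theorem 2(a).** Take $\tau=4q_0^{-1/\alpha}$, so that $\Pr(|\epsilon_1|>\tau/4)\le q_0\le1/10$. Then

$$E\psi(\epsilon_1-\tau/2)\le-\tfrac9{10}\cdot\tfrac\tau4+\tfrac1{10}(1+\gamma)\tau<0,$$

and similarly $E\psi(\epsilon_1+\tau/2)>0$. Choose $\theta\in[-\tau/2,\tau/2]$ with $E\psi(\epsilon_1-\theta)=0$, and put $v^*=(\mu+\theta)\mathbf 1+X\beta$. We have

$$|w(\epsilon_i-\theta)|\le(|\epsilon_i-\theta|-\tau)_+\le|\epsilon_i|1\{|\epsilon_i|>\tau/4\}.$$

With $T$ from Lemma 1, define

$$U_1=\|H\psi(\epsilon-\theta\mathbf 1)\|^2,\qquad U_2=\sum_{i\notin T}\epsilon_i^21\{|\epsilon_i|>\tau/4\}.$$

If $\hat v$ minimizes $Q$, Lemma 2 gives

$$L(\hat\beta^{\rm LT})\le\|\hat v-v^*\|^2\le CQ(v^*)^2\le C(U_1+U_2).$$

The variables $\psi(\epsilon_i-\theta)$ are independent, centred and bounded, so $EU_1\le Cd$. By Lemma 1,

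$$\begin{aligned}E\min(U_2,x^2)&\le\int_0^x2s\,E\,\#\{i\notin T:|\epsilon_i|>\max(s,\tau/4)\}\,\mathrm ds\\&\le Cd\Big(1+\int_1^xs^{1-\alpha k}\,\mathrm ds\Big).\end{aligned}$$

The same bound therefore holds for $E\min\{L(\hat\beta^{\rm LT}),x^2\}$, and Markov's inequality gives (6). Taking $x^2=Kr(p)$ gives the uniform statement. If $\alpha k>2$, letting $x\to\infty$ gives the bound on the expectation. □

**Proof of Theorem 2(b).** Put $\Delta_0=0$ and $\Delta_j=\tilde\beta_j-\beta_j$. For the design $X^\circ$,

$$L(\tilde\beta)=2k\min_{x\in\mathbb R}\sum_{j=0}^p(\Delta_j-x)^2\ge k\sum_{i\le p/2}(\Delta_{2i}-\Delta_{2i-1})^2 . \tag{11}$$

Let $m$ be the largest power of two not exceeding $p^{1/(\alpha k)}$. Set the coefficients with odd indices to zero, and draw the others independently and uniformly from $\{1,\dots,2m\}$.

For $t\in\{1,2,4,\dots,m\}$, set $t_i=t$ in either of the following cases:

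- the $\xi$-values of group $2i$ are $(0^{[k]},t^{[k]})$ and $\beta_{2i}+t\le2m$;
- they are $((-t)^{[k]},0^{[k]})$ and $\beta_{2i}-t\ge1$.

If neither case occurs for any such $t$, set $t_i=0$. The $t_i$ are independent, and

$$\Pr(t_i=t)=\frac{2m-t}{m}\,\zeta_t\ge\zeta_t .$$

Condition on $y$, on all the normal components and on all the $t_i$. If $t_i>0$, the values of $y-\sigma Z$ in group $2i$ have the form $(x_i^{[k]},(x_i+t_i)^{[k]})$. The coefficient $\beta_{2i}$ is then uniform on $\{x_i,x_i+t_i\}$, independently across these groups. One of these two points lies at distance at least $t_i/2$ from $\tilde\beta_{2i}-\tilde\beta_{2i-1}$. By (11),

$$L(\tilde\beta)\ge\frac k4\sum_it_i^2I_i ,$$

where the $I_i$ are conditionally independent Bernoulli $(1/2)$ variables. Put $W=\sum_it_i^2$. The symmetry $I_i\mapsto1-I_i$ shows that $L(\tilde\beta)\ge kW/8$ with conditional probability at least $1/2$.

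It remains to bound $W$ from below. We have

$$EW\ge cp\sum_{j\ge0:\ 2^j\le m}2^{j(2-\alpha k)}\ge c\,r(p).$$

Since $m^2\le p^{2/(\alpha k)}\le2r(p)$, we also have $\operatorname{Var}W\le m^2EW\le C(EW)^2$. The Paley–Zygmund inequality gives $\Pr(W\ge EW/2)\ge c$. Hence $\Pr\{L(\tilde\beta)\ge c\,r(p)\}\ge c$ on average over the prior, and therefore for some $\beta$. □
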